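\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\OP}{\mathrm{O}_{\mathsf{P}}}
\newcommand{\oP}{\mathrm{o}_{\mathsf{P}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rms}{\operatorname{rms}}

\title{\textbf{When Does Trimming Make Instrumental Variables Regression Robust?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Applied researchers protect two stage least squares (2SLS) from outliers by dropping observations with large structural residuals and estimating again. The existing theory of the iterated procedure assumes that there are no outliers. We let an adversary replace part of the sample, with no limit on the size of the outliers in the outcome or the endogenous regressors. There are three main results. First, the procedure is not robust. Four outliers can hold every iterate near any prescribed value, and in an over-identified normal model one outlier can create a fixed point anywhere. Second, one extra rule repairs it: while a retained residual exceeds twice the current threshold, drop the largest and refit. Over-identified models also need a separately trimmed first stage. We assume a fixed model with bounded, relevant instruments, under conditions that hold for normal errors at every cut-off. Started from the non-robust full-sample estimate, the repaired procedure withstands a small constant fraction $\eps$ of outliers. It attains the minimax error order $\eps+n^{-1/2}$ without knowing $\eps$, and with $\mathrm{o}(n^{1/2})$ outliers it has the same normal limit as on clean data. Third, in exactly identified models with elliptical errors, every fixed point of the unmodified procedure that retains enough observations obeys an error bound that is uniform in the strength of the instruments.

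\bigskip
\noindent\textbf{JEL Classification:} C13, C26, C36. \\
\noindent\textbf{Keywords:} Instrumental variables; Trimmed 2SLS; Adversarial contamination; Leverage points; Breakdown; Minimax rate.
\end{abstract}

\newpage
\section{Introduction}

Published instrumental variables (IV) estimates often depend on a handful of observations (Young, 2022). A standard response, used for instance by Acemoglu et al.\ (2019), is to discard observations whose structural residual exceeds $1.96$ standard deviations and to run 2SLS again. Jiao (2026) gave this practice an asymptotic theory, recommended iterating it, and proposed a Hausman test that compares the trimmed and full-sample estimates. That theory is derived for data without outliers, and the contaminated case is left open. The purpose of the procedure, however, is to recover the structural coefficient when outliers are present. This paper asks whether it does.

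There are two reasons for doubt. The iteration starts from an estimate that a single observation can destroy. It also looks only at residuals, and in least squares an outlying regressor draws the fit towards itself and so hides its own residual. We allow an adversary to inspect the sample and replace part of it by points with arbitrary outcomes and endogenous regressors. The one restriction is that these points make up a small share of the sample and of the instruments' sum of squares. We obtain three sets of results.

First, the iterated procedure is not robust (Theorem~\ref{thm:fail}). With one regressor and one instrument, four outliers can keep all iterates near any chosen value. In over-identified normal models, a single outlier can place a fixed point anywhere. With two instruments, a vanishing fraction of outliers can also capture the whole iteration while the Hausman statistic stays bounded in probability.

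Second, a small change makes the procedure robust (Theorem~\ref{thm:main}, the main result). After each refit we check whether a retained observation now has a residual above twice the threshold that admitted it. If so, we drop the worst one and refit. We call this rule the guard. It is asymptotically never triggered on clean data. Under contamination, in a fixed model satisfying the conditions of \S\ref{sec:ass}, it carries the iteration from the full-sample estimate to within an explicit distance of the clean-data limit. The number of rounds is logarithmic in the sample size and the initial residual scale. For normal errors and bounded instruments this gives a positive breakdown point, the minimax error order, and confidence intervals that remain valid in the presence of outliers (Corollary~\ref{cor:inf} and Theorem~\ref{thm:lower}). Any cut-off may be used there, including $1.96$. Over-identified models are handled by first applying the same algorithm to the first stage.

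Third, exact identification limits how the unmodified procedure can fail (Theorem~\ref{thm:fixed}). With a linear first stage and elliptical errors it may cycle, but it cannot settle at a wrong answer while retaining most of the data. This bound is non-asymptotic, is uniform in the strength of the instruments, and needs no moments of the errors.

The closest earlier work is Jiao (2026). We use the local contraction found there, which goes back to Johansen and Nielsen (2013) in ordinary regression. Both papers assume an accurate initial estimator and no contamination. Kaji (2018) also formalises the comparison of trimmed and untrimmed estimates. For least squares, Bhatia et al.\ (2015) prove that iterated trimming works when only the outcome is corrupted. Price et al.\ (2022) give small examples in which iterated trimming and greedy deletion fail. Rejecting the largest residual and refitting is an old device (Anscombe, 1960). What is new here is its use as a guard, and the proof that it then defeats leverage points in IV regression.

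Other authors replace 2SLS by a different estimator. Krasker and Welsch (1985), Ronchetti and Trojani (2001), and Klooster and Zhelonkin (2024) bound the influence function, which describes infinitesimal contamination. Cohen Freue et al.\ (2013) and \v{C}\'{\i}\v{z}ek (2016) obtain global robustness through non-convex optimisation. Forneron (2023) proves equivalence with a clean-data estimator for a vanishing fraction of outliers of polynomially bounded size. Rohatgi and Syrgkanis (2022) give a polynomial-time algorithm with error $\mathrm{O}(\eps^{1/2})$, which takes $\eps$ and several model constants as inputs. Our procedure combines polynomial running time, a constant fraction of unbounded outliers, bias $\mathrm{O}(\eps)$, and a limit distribution, and it needs none of those inputs. The price is a symmetry condition that the last two papers do not impose. Rohatgi and Syrgkanis also allow growing dimension and unrestricted outliers in the instruments, which our main theorem does not.

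The analysis starts from the fact that an IV residual is orthogonal to the instruments and not to the regressors. An outlier therefore affects an IV fit only through its instrument and its residual at that fit. Two difficulties remain. There is no objective function that the iteration decreases, so we exhibit a region that contains even a broken full-sample estimate and that the iteration never leaves. The adversary can also make the guard delete clean observations. We show that these must have very large regressors, so that their loss has a second order effect.

The model and algorithms are in \S\ref{sec:model} and the main results in \S\ref{sec:main}. The empirical process tools are in \S\ref{sec:ep}, and \S\ref{sec:end} concludes. Appendices~\ref{app:ep} and~\ref{app:main} contain the proofs.

\section{Model and robust procedures}\label{sec:model}

\subsection{Model}

The clean observations $(y_i,x_i,z_i)\in\mathbb{R}\times\mathbb{R}^{d_x}\times\mathbb{R}^{d_z}$, with $d_x\le d_z$, are i.i.d.\ and satisfy
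\[
y_i=x_i'\beta+u_i,\qquad i=1,\dots,n.
\]
Exogenous regressors are included among the instruments $z_i$. We observe $(Y_i,X_i,Z_i)$, which equals $(y_i,x_i,z_i)$ except for $i$ in an unknown set $\cO$ of outliers. Both $\cO$ and the replacement values may depend on the whole clean sample. Let $|\cdot|$ denote the Euclidean or spectral norm, or the size of a set. We measure contamination by
\begin{equation}\label{eq:eps}
\eps_j=\frac1n\sum_{i\in\cO}\max(1,|z_i|,|Z_i|)^j,\qquad j=0,1,2 .
\end{equation}
Thus $\eps_0$ is the fraction of outliers and $\eps_0\le\eps_1\le\eps_2$. If all instruments are bounded by $B\ge1$, as dummies and shares are, then $\eps_j\le B^j\eps_0$. The values $Y_i$ and $X_i$ do not enter (\ref{eq:eps}).

\subsection{Trimming procedures}

Define the residuals, the retained set and the residual scale by
\[
e_i(b)=Y_i-X_i'b,\qquad S(b,t)=\{i:|e_i(b)|\le t\},\qquad \rms(S,b)=\Big\{\frac1{|S|}\sum_{i\in S}e_i(b)^2\Big\}^{1/2}.
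\]
Fix a cut-off $c>0$. For a standard normal variable $\xi_0$ put
\[
\Psi_c=\Prob(|\xi_0|\le c),\qquad \tau_c=\E\,\xi_0^21_{(|\xi_0|\le c)},\qquad a=c(\Psi_c/\tau_c)^{1/2}.
\]
Note that $a>c$. The first algorithm is that of Jiao (2026) with the normal correction factor. Our $t_m$ is $c$ times the scale estimate in that paper.

\begin{algorithm}[Iterated trimmed 2SLS]\label{alg:old}
\leavevmode\\
1. Let $b_0$ be full-sample 2SLS and $t_0=c\rms(\{1,\dots,n\},b_0)$. \\
2. For $m\ge0$, let $b_{m+1}$ be 2SLS on $S=S(b_m,t_m)$, and let $t_{m+1}=a\rms(S,b_{m+1})$.
\end{algorithm}

Given a $d_z\times d_x$ matrix $A$, the \emph{IV fit} on a set $S$ solves $A'\sum_{i\in S}Z_ie_i(b)=0$. When $d_z=d_x$ we may take $A=I$, and the IV fit is then 2SLS. The \emph{guard at level $t$} takes a set $S$ and repeats the following step until it stops.
\begin{quote}
Compute the IV fit $b$ on $S$. If $\max_{i\in S}|e_i(b)|\le2t$, stop and return $(S,b)$. Otherwise delete from $S$ one observation with the largest $|e_i(b)|$.
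\end{quote}
If $A'\sum_{i\in S}Z_iX_i'$ is singular, the step instead picks a unit vector $v$ in its null space and deletes one observation with the largest $|X_i'v|$. This convention only serves to cover degenerate data sets.

\begin{algorithm}[Guarded IV]\label{alg:new}
\leavevmode\\
1. Apply the guard at level $\infty$ to the full sample to get $(S,b_0)$, and let $t_0=c\rms(S,b_0)$. Thus $b_0$ is the full-sample IV fit whenever that exists. \\
2. For $m\ge0$, apply the guard at level $t_m$ to $S(b_m,t_m)$ to get $(S,b_{m+1})$, and let $t_{m+1}=a\rms(S,b_{m+1})$.
\end{algorithm}

Deletions last for one round only, and a round needs at most $n$ fits. The reason for the guard is that any IV fit $b$ on $S$ satisfies
\begin{equation}\label{eq:key}
A'\sum_{i\in S\setminus\cO}z_ix_i'(b-\beta)=A'\sum_{i\in S\setminus\cO}z_iu_i+A'\sum_{i\in S\cap\cO}Z_ie_i(b).
\end{equation}
Trimming bounds the residuals at the old estimate, whereas (\ref{eq:key}) involves the residuals at the new one. The guard bounds the latter. In an over-identified model we also keep the outliers from choosing $A$.

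\begin{algorithm}[Guarded 2SLS]\label{alg:two}
\leavevmode\\
1. Regress each endogenous regressor on $Z_i$ by Algorithm~\ref{alg:new}, with instruments $Z_i$ and $A=I$. Collect the coefficients, with the known columns for the exogenous regressors, in $\widehat\Pi$. \\
2. Run Algorithm~\ref{alg:new} on the structural equation with $A=\widehat\Pi$. Report $\widehat\beta=b_m$ and $\widehat\sigma=t_m/c$. \\
Each run uses $m=\lceil\log^2(n+t_0)\rceil$ rounds, with its own $t_0$.
\end{algorithm}

\section{The main results}\label{sec:main}

After the assumptions, we show how Algorithm~\ref{alg:old} fails and that the guard repairs it. We then turn to inference, optimality and fixed points.

\subsection{Assumptions}\label{sec:ass}

Let $\sigma^2=\E u^2$. For $0<t\le\infty$ put
\[
Q(t)=\E\,zx'1_{(|u|\le t)},\qquad T(t)=a\{\E(u^2\mid|u|\le t)\}^{1/2}.
\]

\begin{assumption}\label{ass:main}
The clean law does not depend on $n$, and: \\
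$(i)$ $\E(|x|^4+|z|^4+u^4)<\infty$; \\
$(ii)$ $\E\,zu1_{(|u|\le t)}=0$ for all $t>0$; \\
$(iii)$ $u$ has a conditional density $\mathsf f(v|x,z)$, continuous in $v$, with $(1+v^2)\mathsf f(v|x,z)\le F(x,z)$ and $\E(1+|x||z|)F(x,z)<\infty$; \\
$(iv)$ $\Prob(|u|\le t)>0$ for all $t>0$, and for some $t_*>0$ we have $T(t)>t$ on $(0,t_*)$ and $T(t)<t$ on $(t_*,\infty)$.
\end{assumption}

Condition $(ii)$ says that trimming at the true coefficient keeps the instruments valid. It holds if $u$ is symmetric given $z$, or if $u$ is independent of $z$ and $\E z=0$. Condition $(iv)$ says that the scale recursion has a single limit. Heteroskedastic errors and discrete regressors are allowed, and the error density need not be known.

Put $t_-=\min(t_*,c\sigma)/2$, and fix $\Gamma<\infty$ and $0<\rho_0<1$. By $(iii)$, $Q(t)$ has a continuous derivative $\dot Q(t)$. Define
\[
G_t=\{A'Q(t)\}^{-1}A',\qquad N_t=tG_t\dot Q(t).
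\]
We call $A$ \emph{admissible} if $G_t$ exists with $|G_t|\le\Gamma$ for $t_-\le t\le\infty$, and $|N_t|\le\rho_0$ for $t_-\le t<\infty$. The first requirement is instrument relevance. The second says that the population iteration contracts near $\beta$ when there are no outliers. Since $|t\dot Q(t)|\le2\E|x||z|F/t$, the second follows from the first when $t_-$ is large enough. The leading special case is the following.

\begin{assumption}\label{ass:normal}
The clean law does not depend on $n$. We have $x=\Pi'z+r$ with $\operatorname{rank}\Pi=d_x$ and $M=\E zz'>0$. The vector $(u,r)$ is centred normal and independent of $z$. The components of $r$ for exogenous regressors are zero, and the others have, jointly with $u$, a non-singular covariance matrix. Finally, $|z_i|\le B$ and $|Z_i|\le B$ for all $i$, where $B\ge1$.
\end{assumption}

\begin{remark}\label{rem:normal}
Assumption~\ref{ass:normal} implies Assumption~\ref{ass:main} for every $c>0$. In $(iii)$ take $F$ proportional to $1+|r|^2$. For $(iv)$, the law of $|u|/t$ given $|u|\le t$ has density proportional to $\exp\{-t^2v^2/(2\sigma^2)\}$ on $[0,1]$. Hence $T(t)/t$ is strictly decreasing, and $t_*=c\sigma$. Let $\Psi$ and $q$ be the distribution function and density of $|u|$. By symmetry $Q(t)=\Psi(t)M\Pi$, so that
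\[
G_t=(A'M\Pi)^{-1}A'/\Psi(t),\qquad N_t=\{tq(t)/\Psi(t)\}I .
\]
The ratio $tq(t)/\Psi(t)$ is continuous, is below one, and tends to zero as $t\to\infty$. So all $A$ with $|(A'M\Pi)^{-1}A'|$ below a given bound are admissible for common $\Gamma$ and $\rho_0$. Integration by parts gives $\Psi(t_*)-t_*q(t_*)=\tau_c$.
\end{remark}

\subsection{Breakdown of Algorithm~\ref{alg:old}}

For $d_x=1$ and $m\ge1$, the Hausman statistic of Jiao (2026) is
\[
H_m=\frac{n(b_m-b_0)^2\widehat M_m}{V_m(t_m/c)^2}.
\]
Here $\widehat M_m$ is the mean square of the first stage fitted values on the retained sample, and $V_m>0$ depends only on $c$ and $m$.

\begin{theorem}\label{thm:fail}
Consider Algorithm~\ref{alg:old} and any target $b^\circ\in\mathbb{R}^{d_x}$. \\
$(a)$ Let $d_x=d_z=1$ and $h>0$. For any clean law and all large $n$, there are four non-random outliers with $Z_i=1$ such that $\sup_m|b_m-b^\circ|\le h$ with probability at least $1-1/n$. \\
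$(b)$ Let $d_z>d_x$, and let $(y,x,z)$ be centred normal with non-singular covariance matrix. With probability tending to one, the outcome and regressors of one observation can be changed so that $(b^\circ,t)$ is a fixed point for some $t$. It retains a fraction $\Psi_c+\oP(1)$ of the sample. \\
$(c)$ Let $d_x=1$, $z\sim\mathsf N(0,I_2)$ and $x=\pi z_1+r$, where $(u,r)$ is centred, non-singular normal and independent of $z$. Let $k/n\to0$ and $k/n^{1/2}\to\infty$. There are $k$ non-random outliers with $|Z_i|=1$ such that $\sup_m|b_m-b^\circ|=\oP(1)$ and, with probability tending to one, no outlier is ever removed. For each fixed $m\ge1$, $H_m$ converges in distribution to a finite multiple of $\chi_1^2$.
\end{theorem}

In $(c)$ the estimate can be as wrong as we like, and yet the robustness check is passed with probability bounded away from zero.

\subsection{Robustness of Algorithm~\ref{alg:new}}

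Write $G_*=G_{t_*}$ and $N_*=N_{t_*}$. Our benchmark is the infeasible clean-data quantity
\begin{equation}\label{eq:oracle}
\beta_n^*=\beta+(I-N_*)^{-1}G_*\,\frac1n\sum_{i=1}^nz_iu_i1_{(|u_i|\le t_*)}=\beta+\OP(n^{-1/2}).
\end{equation}
Under Assumption~\ref{ass:normal} with $A=\Pi$, this is the fixed point expansion of Jiao (2026).

\begin{theorem}\label{thm:main}
Consider Algorithm~\ref{alg:new} and suppose Assumption~\ref{ass:main} holds. There are constants $\bar\eps,C>0$ and a function $\phi$ with $\phi(0+)=0$, depending only on the clean law, $c$, $\Gamma$ and $\rho_0$. There are also events $\mathcal A_n$ with $\Prob(\mathcal A_n)\to1$ and variables $R_n=\oP(n^{-1/2})$, determined by the clean sample, such that the following holds on $\mathcal A_n$ for all admissible $A$. \\
$(a)$ For every contamination with $\eps_2\le\bar\eps$ the algorithm is well defined, and for all $m\ge C\log(n+t_0)$,
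\begin{equation}\label{eq:main}
|b_m-\beta_n^*|\le\frac{4t_*|G_*|}{1-|N_*|}\,\eps_1+R_n,\qquad |t_m-t_*|\le\phi(\eps_1+n^{-1/3}).
\end{equation}
$(b)$ If there are no outliers, the guard deletes nothing in any round.
\end{theorem}

The size of the outliers in $Y$ and $X$ affects only the number of rounds. The matrix $A$ may depend on the contaminated data, since $\mathcal A_n$ and $R_n$ do not involve it. By $(b)$, when $d_z=d_x$, Algorithms~\ref{alg:old} and~\ref{alg:new} give identical iterates on clean data with probability tending to one.

\subsection{Inference on $\beta$ and optimality}

\begin{corollary}\label{cor:inf}
Consider Algorithm~\ref{alg:two} with any $c>0$, and suppose Assumption~\ref{ass:normal} holds. \\
$(a)$ There are $\bar\eps,C>0$ such that $|\widehat\beta-\beta|\le C\eps_0+\OP(n^{-1/2})$, uniformly over contaminations with $\eps_0\le\bar\eps$. \\
$(b)$ If $\eps_0=\oP(n^{-1/2})$, then $n^{1/2}(\widehat\beta-\beta)\overset{\mathsf D}{\to}\mathsf N\{0,\sigma^2\tau_c^{-1}(\Pi'M\Pi)^{-1}\}$. \\
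$(c)$ Suppose $\eps_0\le\epsilon_n$ for a known sequence $\epsilon_n\to0$. Let $\widehat W=(n^{-1}\sum_i\widehat\Pi'Z_iZ_i'\widehat\Pi)^{-1}$, and let $v$ be a unit vector. Then the interval
\[
v'\widehat\beta\pm\widehat\sigma\Big\{\Phi^{-1}(1-\alpha/2)\Big(\frac{v'\widehat Wv}{n\tau_c}\Big)^{1/2}+\frac{5cB|\widehat W\widehat\Pi'|}{\tau_c}\,\epsilon_n\Big\}
\]
covers $v'\beta$ with asymptotic probability at least $1-\alpha$, where $\Phi$ is the standard normal distribution function.
\end{corollary}

The limit in $(b)$ is the one that Jiao (2026) obtained without outliers. Part $(c)$ widens the interval by a worst-case bias, as Armstrong and Koles\'ar (2021) do for misspecified moment conditions.

Now normalise $M=I$, and let $\lambda$ be the smallest singular value of $\Pi$. For $A=\Pi$, the bias term in (\ref{eq:main}) is at most $(4cB/\tau_c)\sigma\eps_0/\lambda$. No estimator improves on this dependence on $\eps_0$, $\sigma$ and $\lambda$. The proof is a standard coupling argument; compare Chen et al.\ (2018).

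\begin{theorem}\label{thm:lower}
Suppose Assumption~\ref{ass:normal} holds with $u$ independent of $r$, $M=I$ and $|\mathsf{Var}(r)|\le1$. Let $\epsilon=\max(\eps,n^{-1/2})\le\lambda$. There is a second normal model of this form, with possibly correlated errors, the same law of $(x,z)$ and structural variance at most $2\sigma^2$, for which the following holds. In one of the two models, after at most $\eps n$ outcomes are changed, any given estimator has error at least $\sigma\epsilon/(4\lambda)$ with probability at least $2/5$.
\end{theorem}

\subsection{Fixed points of Algorithm~\ref{alg:old}}

The last result concerns the unmodified procedure. The model may now vary with $n$.

\begin{assumption}\label{ass:ell}
We have $x=\Pi'z+r$ with $(u,r)$ independent of $z$, and: \\
$(i)$ for every $\delta$, $u-r'\delta$ is distributed as $s(\delta)\xi$. Here $s(\delta)=|\Omega^{1/2}(1,-\delta')'|$ for a positive semi-definite $\Omega$, and $\xi$ has a symmetric density that is strictly decreasing on $(0,\infty)$; \\
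$(ii)$ $\E zz'=I$, and for some $K,\alpha_0,p>0$ all unit vectors $v$ satisfy $\E(v'z)^4\le K$ and $\Prob(|v'z|\ge\alpha_0)\ge p$.
\end{assumption}

Condition $(i)$ covers multivariate normal, Student and Cauchy errors. An intercept with a balanced binary instrument has $p=1/2$, and the theorem then applies to fixed points that retain three quarters of the sample.

\begin{theorem}\label{thm:fixed}
Suppose Assumption~\ref{ass:ell} holds and $n\ge d_z$. There is a constant $C$, depending only on $c,K,\alpha_0,p$ and the law of $\xi$, and a function $D_n\ge0$ of the clean sample with $\E D_n\le C(d_z/n)^{1/2}$, with the following property. Let $\eps_1+D_n\le1/C$. Let $(b,t)$ be any pair for which $S=S(b,t)$ satisfies $|S|\ge(1-p/2)n$ and $t=a\rms(S,b)>0$. Then
\begin{equation}\label{eq:fixed}
|\Pi(b-\beta)|\le C(\eps_1+D_n)\,s(b-\beta)+C\Big|\frac1n\sum_{i\in S}Z_ie_i(b)\Big|.
\end{equation}
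If $d_z=d_x$, the last term is zero at every fixed point of Algorithm~\ref{alg:old}.
\end{theorem}

To read the bound, scale $x$ so that $s(\delta)\le s(0)+|\delta|$. If $d_z=d_x$ and also $\eps_1+D_n\le\lambda/(2C)$, every such fixed point satisfies
\[
|b-\beta|\le2Cs(0)(\eps_1+D_n)/\lambda .
\]
If $d_z>d_x$, the last term of (\ref{eq:fixed}) measures how far the retained sample violates the over-identifying restrictions. Theorem~\ref{thm:fail}$(b)$ shows that it cannot be dropped.

\section{Weighted empirical processes}\label{sec:ep}

By (\ref{eq:key}), empirical process theory is needed only for the clean sample. It must, however, hold over all coefficients and thresholds, because the starting value is arbitrary. For a weight $w=w(y,x,z)$, $\delta\in\mathbb{R}^{d_x}$ and $0<t\le\infty$, define
\[
\widehat{\mathsf F}^w(\delta,t)=\frac1n\sum_{i=1}^nw_i1_{(|u_i-x_i'\delta|\le t)},\qquad \mathsf F^w(\delta,t)=\E\,w1_{(|u-x'\delta|\le t)}.
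\]
Write $\widehat g=\widehat{\mathsf F}^{zu}$ and $g=\mathsf F^{zu}$, and let $\mathcal W=\{1,u^2,zu,zx'\}$. The first lemma describes the expectations.

\begin{lemma}\label{lem:pop}
Suppose Assumption~\ref{ass:main} holds, and let $\rho=(1+\rho_0)/2$. \\
$(a)$ $|g(\delta,t)|\le C|\delta|/t$ for all $\delta$ and $t$. The derivative of $g$ in $\delta$ is continuous in $(\delta,t)$ and equals $t\dot Q(t)$ at $\delta=0$. \\
$(b)$ There is $\theta_0>0$ such that $|G_tg(\delta,t)|\le\rho|\delta|$ for all admissible $A$, $t\ge t_-$ and $|\delta|\le\theta_0t$. \\
$(c)$ For $w\in\mathcal W$, $\sup_{t>0,\,|\delta|\le\theta t}|\mathsf F^w(\delta,t)-\mathsf F^w(0,t)|\to0$ as $\theta\to0$.
\end{lemma}

The second lemma is standard and controls the sampling error.

\begin{lemma}\label{lem:donsker}
If $\E|w|^2<\infty$, then $\sup_{\delta,t}|\widehat{\mathsf F}^w-\mathsf F^w|=\OP(n^{-1/2})$. If also $\Prob(|u-x'\delta^\circ|=t^\circ)=0$ and $h_n\to0$, then the oscillation of $\widehat{\mathsf F}^w-\mathsf F^w$ over the set $|\delta-\delta^\circ|+|t-t^\circ|\le h_n$ is $\oP(n^{-1/2})$.
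\end{lemma}

The third lemma tracks the dimension and is used only for Theorem~\ref{thm:fixed}. Let $\psi_t(e)=e1_{(|e|\le t)}$, and let $\Prob_n$ be the empirical measure of the clean sample.

\begin{lemma}\label{lem:dim}
Suppose Assumption~\ref{ass:ell}$(ii)$ holds and $n\ge d_z$. Define
\[
D_n=\sup_{b,t}\big|(\Prob_n-\Prob)1_{(|y-x'b|\le t)}\big|+\sup_{b,t}t^{-1}\big|(\Prob_n-\Prob)z\psi_t(y-x'b)\big|.
\]
Then $\E D_n\le C(d_z/n)^{1/2}$, where $C$ depends only on $K$.
\end{lemma}

\section{Conclusion and discussion}\label{sec:end}

Iterating trimmed 2SLS does not make it robust. Under our assumptions, two changes do. The retained residuals should be checked again after each refit, and the weights that combine several instruments should come from a separately trimmed first stage. No robust starting value is needed.

Several questions remain. The tolerated contamination $\bar\eps$ in Theorem~\ref{thm:main} is positive, but we have not computed it, and it depends on the strength of the instruments. Only Theorem~\ref{thm:fixed} is uniform over weak instruments and growing dimension, and it does not assert that a fixed point exists. Theorem~\ref{thm:main} bounds all late iterates but does not say that they stop changing. Clustered data are not covered, and we have not studied finite sample performance numerically.

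\appendix
\section{Proofs of the empirical process results}\label{app:ep}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:pop}}]
$(a)$ We have $g(\delta,t)=\E\,z\int_{x'\delta-t}^{x'\delta+t}v\,\mathsf f(v|x,z)\,dv$, and $g(0,t)=0$. Since $|v|\mathsf f\le F$, dominated convergence gives a continuous derivative in $\delta$. At $\delta=0$ it equals $t\,\E\,zx'\{\mathsf f(t|x,z)+\mathsf f(-t|x,z)\}=t\dot Q(t)$.

On the event $|x||\delta|\le t/2$, the integral differs from its value at $\delta=0$ by at most $4|x||\delta|F/t$, because $|v|\mathsf f\le F/|v|$. The complementary event contributes at most $\E|z||u|1_{(|x||\delta|>t/2)}\le2|\delta|\,\E|z||u||x|/t$ to $|g(\delta,t)-g(0,t)|$. This proves the bound.

$(b)$ By $(a)$, the claim holds for all $\delta$ when $t\ge t_1=\max(t_-,C\Gamma/\rho)$. On $[t_-,t_1]$, the derivative of $G_tg$ at $\delta=0$ is $N_t$. The claim follows from $|N_t|\le\rho_0$, $|G_t|\le\Gamma$ and uniform continuity of the derivative of $g$ on compact sets.

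$(c)$ The two indicators differ only if $\big||u|/t-1\big|\le\theta|x|$. This has probability at most $\Prob(|x|>\theta^{-1/2})+\Prob(\big||u|/t-1\big|\le\theta^{1/2})$. The bound tends to zero uniformly in $t$, since $\log|u|$ has a uniformly continuous distribution function. Apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:donsker}}]
The sets $\{|u-x'\delta|\le t\}$ are intersections of two half-spaces and form a VC class. Multiplying their indicators by a square integrable function gives a Donsker class (van der Vaart and Wellner, 1996, \S\S2.5--2.6). This proves the first claim. The class is $L_2$-continuous at $(\delta^\circ,t^\circ)$, so the second claim is asymptotic equicontinuity.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:dim}}]
Consider a class of sets with VC dimension at most $V$, each of probability at most $\pi\in(0,1]$. Corollary~5.1 of Chernozhukov et al.\ (2014), with the covering bound in Theorem~2.6.4 of van der Vaart and Wellner (1996), gives
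\begin{equation}\label{eq:vc}
\E\sup|\Prob_n-\Prob|\le C\{V\pi\log(\mathrm e/\pi)/n\}^{1/2}+CV\log(\mathrm e/\pi)/n .
\end{equation}
Taking $\pi=1$ handles the first term of $D_n$.

For the second term, let $L=(n/d_z)^{1/6}$ and let $v$ range over unit vectors. Split $v'z$ into its value clipped to $[-L,L]$ and a remainder of size $(|v'z|-L)_+$. The remainder has mean at most $KL^{-3}=K(d_z/n)^{1/2}$. By symmetrisation and contraction,
\[
\E\sup_v|(\Prob_n-\Prob)(|v'z|-L)_+|\le4(d_z/n)^{1/2}.
\]
As $|\psi_t|/t\le1$, the remainder contributes at most $C(d_z/n)^{1/2}$. With $e=y-x'b$, the clipped value times $\psi_t(e)/t$ equals
\[
\int_0^L\!\!\int_0^1\{1_{(v'z>l)}-1_{(-v'z>l)}\}\{1_{(\omega t<e\le t)}-1_{(\omega t<-e\le t)}\}\,d\omega\,dl .
\]
The integrand is a signed sum of four indicators of intersections of three half-spaces. For each, (\ref{eq:vc}) applies with $V\le Cd_z$ and $\pi=\min(1,Kl^{-4})$. Integrating over $l$ gives at most $C(d_z/n)^{1/2}+CL\log(\mathrm eL)\,d_z/n\le C(d_z/n)^{1/2}$.
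\end{proof}

\section{Proofs of the main results}\label{app:main}

\subsection{Results for Algorithms~\ref{alg:new} and~\ref{alg:two}}

In this subsection $C$ denotes constants, and $\phi$ denotes non-decreasing functions with $\phi(0+)=0$. Both may change from line to line, and both depend only on the clean law, $c$, $\Gamma$ and $\rho_0$. In particular they do not depend on a number $\kappa>0$, which is taken small enough for finitely many requirements below. We set $\bar\eps=\kappa^6$ and assume $\eps_2\le\bar\eps$. By Lemma~\ref{lem:donsker},
\[
\nu_n=n^{-1/2}+\max_{w\in\mathcal W}\sup_{\delta,t}|\widehat{\mathsf F}^w-\mathsf F^w|=\OP(n^{-1/2}).
\]
Let $\mathcal A_n$ be the event that $\nu_n\le n^{-1/3}$ and that the sample mean of $|x|^4+|z|^4+u^4$ exceeds its expectation by at most one. We take $\mathcal A_n$ empty for small $n$. So we may assume that $n$ is large, and in particular that $\nu_n\le\kappa^3$. The arguments on $\mathcal A_n$ are deterministic.

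For $w\in\mathcal W$ and $\ell>0$, the fourth moment bound and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:small}
\frac1n\sum_{i\in\cO}|w_i|\le C\eps_0^{1/2},\qquad \frac1n\sum_{i:|x_i|\ge\ell}|w_i|\le\frac1{n\ell^2}\sum_{i=1}^n|x_i|^2|w_i|\le C\ell^{-2}.
\end{equation}
We will show that $(\delta_m,t_m)$, where $\delta_m=b_m-\beta$, always lies in the region
\begin{equation}\label{eq:region}
t_-\le t<\infty,\qquad|\delta|\le\kappa+\kappa^2t .
\end{equation}
This region allows an arbitrarily large error, provided the threshold is large too. The next lemma analyses one round.

\begin{lemma}\label{lem:round}
Work on $\mathcal A_n$ with $A$ admissible. Let $(\delta,t)$ satisfy (\ref{eq:region}) or equal $(0,\infty)$. Put $\eta=\eps_1+\nu_n+|\delta|/t$, so that $\eta\le C\kappa$. The guard at level $t$, applied to $S(\beta+\delta,t)$, stops at some $(S,\beta+\delta^+)$. Every clean observation that it deletes has $|x_i|\ge1/(C\eta)$. With $t^+=a\rms(S,\beta+\delta^+)$, there are a matrix $E$ and a vector $\Delta$ such that
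\begin{align}
(I+E)\delta^+&=G_t\{\widehat g(\delta,t)+\Delta\},\qquad|E|\le\phi(\eta),\label{eq:step}\\
|\Delta|&\le C\eta^2+C\eps_2^{1/2}(1+t^+),\label{eq:crude}\\
t^+&\ge T(t)-\phi(\eta)-C|\delta^+|.\label{eq:tlow}
\end{align}
If $t<\infty$, then also
\begin{align}
|\Delta|&\le C\eta^2+3\eps_1t+C\eps_1^{1/2}|\delta|,\label{eq:fine}\\
t^+&\le T(t)+\phi(\eta)+C|\delta^+|+C\eps_1^{1/2}t .\label{eq:tup}
\end{align}
\end{lemma}

\begin{proof}
\emph{1. The fit at a stage of the guard.} Let $\mathcal R=\{i:|u_i-x_i'\delta|\le t\}$, defined from the clean sample. At any stage let $S$ be the current set and $\mathcal H$ the set of clean observations deleted so far. Then $S\setminus\cO=\mathcal R\setminus(\cO\cup\mathcal H)$. Put $J=n^{-1}\sum_{S\setminus\cO}z_ix_i'$. By (\ref{eq:key}), an IV fit $b$ on $S$ satisfies
\begin{equation}\label{eq:stage}
G_tJ(b-\beta)=G_t\{\widehat g(\delta,t)+\Delta\},\qquad
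\Delta=\frac1n\sum_{S\cap\cO}Z_ie_i(b)-\frac1n\sum_{\mathcal R\cap\cO}z_iu_i-\frac1n\sum_{\mathcal H}z_iu_i .
\end{equation}
On $\mathcal R$ we have $|u_i|\le t+|x_i||\delta|$. So for $t<\infty$, (\ref{eq:small}) gives
\begin{equation}\label{eq:lost}
\frac1n\sum_{\mathcal R\cap\cO}|z_i||u_i|\le\eps_1t+C\eps_1^{1/2}|\delta| .
\end{equation}

\emph{2. Which clean observations can be deleted.} We prove by induction that $|x_i|\ge\ell$ on $\mathcal H$, where $\ell=1/(4C_0\eta)$ and $C_0$ is fixed below. Suppose this holds at the current stage. By (\ref{eq:small}), the definition of $\nu_n$ and Lemma~\ref{lem:pop}$(c)$,
\begin{equation}\label{eq:sums}
\Big|\frac1n\sum_{S\setminus\cO}w_i-\mathsf F^w(0,t)\Big|\le\phi(\eta)+C\ell^{-2},\qquad w\in\mathcal W .
\end{equation}
Since $G_tQ(t)=I$, it follows that $|(G_tJ)^{-1}|\le2$ for small $\kappa$. In particular $S$ is not empty.

Suppose first that the fit exists and that $\bar e=\max_S|e_i(b)|>2t$. Lemma~\ref{lem:pop}$(a)$ gives $|\widehat g(\delta,t)|\le C|\delta|+\nu_n$. Also $|\Delta|\le\eps_1\bar e+\eps_1t+C|\delta|+C\ell^{-2}$. As $\bar e>2t\ge2t_-$, (\ref{eq:stage}) yields
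\[
|b-\beta|+|\delta|\le C_0(\eta+\ell^{-2})\bar e .
\]
Here $C_0\ge2\Gamma$ comes from the bound $|(G_tJ)^{-1}|\le2$ and does not depend on $\ell$. For small $\kappa$ we have $\ell^{-2}=16C_0^2\eta^2\le\eta$. If the observation $i$ now deleted is clean, then $i\in\mathcal R$, and so
\[
\bar e=|u_i-x_i'(b-\beta)|\le t+|x_i|(|b-\beta|+|\delta|)\le\bar e/2+2C_0\eta|x_i|\bar e .
\]
Hence $|x_i|\ge\ell$.

Suppose next that the fit is singular, with unit null vector $v$. Then $G_tJv=-G_tn^{-1}\sum_{S\cap\cO}Z_iX_i'v$, so that $1\le2\Gamma\eps_1\max_S|X_i'v|$. A clean maximiser again has $|x_i|\ge\ell$. This completes the induction. The set $S$ shrinks at each deletion and never becomes empty, so the guard stops.

\emph{3. The final fit.} Now (\ref{eq:stage}) and (\ref{eq:sums}) give (\ref{eq:step}). The sum over $\mathcal H$ contributes at most $C\ell^{-2}\le C\eta^2$ to $\Delta$. The sum over $\mathcal R\cap\cO$ is bounded by (\ref{eq:small}) and also by (\ref{eq:lost}). The sum over $S\cap\cO$ contributes at most $\eps_2^{1/2}t^+/a$ by the Cauchy--Schwarz inequality, and at most $2\eps_1t$ because the guard has stopped. This proves (\ref{eq:crude}) and (\ref{eq:fine}).

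\emph{4. The new threshold.} Write $\|u\|_S^2=n^{-1}\sum_Su_i^2$, and similarly for residuals. The triangle inequality gives
\[
\|u\|_{S\setminus\cO}-C|\delta^+|\le\|e(\beta+\delta^+)\|_S\le\|u\|_{S\setminus\cO}+C|\delta^+|+2\eps_0^{1/2}t ,
\]
with the upper bound for $t<\infty$. By (\ref{eq:sums}), $\|u\|_{S\setminus\cO}^2$ and $|S|/n$ are within $\phi(\eta)$ of $\E u^21_{(|u|\le t)}$ and $\Prob(|u|\le t)$ respectively. The latter is at least $\Prob(|u|\le t_-)>0$. This proves (\ref{eq:tlow}) and (\ref{eq:tup}).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
The function $T$ is continuous and non-decreasing, with $T(\infty)=a\sigma$.

\emph{1. The start lies in the region.} Apply Lemma~\ref{lem:round} at $(0,\infty)$. Here $t_0=(c/a)t^+$, $\eta\le2\kappa^3$ and $|\widehat g(0,\infty)|\le\nu_n$. By (\ref{eq:step})--(\ref{eq:tlow}),
\[
|\delta_0|\le C\kappa^3(1+t_0),\qquad t_0\ge c\sigma-\phi(\kappa)-C\kappa^3(1+t_0).
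\]
So $(\delta_0,t_0)$ satisfies (\ref{eq:region}) for small $\kappa$.

\emph{2. The region is invariant.} Let $(\delta_m,t_m)$ satisfy (\ref{eq:region}). Then $|\delta_m|/t_m\le\theta_0$, and Lemma~\ref{lem:pop}$(a,b)$ gives
\[
|G_{t_m}g(\delta_m,t_m)|\le\min(\rho,C/t_m)(\kappa+\kappa^2t_m)\le\rho\kappa+C\kappa^2 .
\]
By (\ref{eq:step}) and (\ref{eq:crude}), and since $\rho<1$,
\[
|\delta_{m+1}|\le\{1+\phi(\kappa)\}(\rho\kappa+C\kappa^2+C\kappa^3t_{m+1})\le\kappa+\kappa^2t_{m+1}.
\]
Then (\ref{eq:tlow}) gives $(1+C\kappa^2)t_{m+1}\ge T(t_-)-\phi(\kappa)$. As $T(t_-)>t_-$, we get $t_{m+1}\ge t_-$. Hence all rounds are well defined and (\ref{eq:region}) always holds.

\emph{3. The threshold comes down.} By (\ref{eq:tup}), $(1-C\kappa^2)t_{m+1}\le a\sigma+\phi(\kappa)+C\kappa^3t_m$. For small $\kappa$ this implies
\begin{equation}\label{eq:halve}
t_{m+1}\le2a\sigma+t_m/2 .
\end{equation}
So $t_m\le t_+=5a\sigma$ for all $m\ge m_1=\lceil C\log(2+t_0)\rceil$.

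\emph{4. The error contracts.} Put $\gamma=\eps_1+\nu_n$, and note that $\gamma\ge n^{-1/2}$. Let $t_m\le t_+$. Since $\eta^2\le C\kappa(\gamma+|\delta_m|)$, it follows from (\ref{eq:step}), (\ref{eq:fine}) and Lemma~\ref{lem:pop}$(b)$ that
\begin{equation}\label{eq:contract}
|\delta_{m+1}|\le\{1+\phi(\kappa)\}\{(\rho+C\kappa)|\delta_m|+C\gamma\}\le\tfrac12(1+\rho)|\delta_m|+C\gamma .
\end{equation}
As $|\delta_{m_1}|\le1$, we obtain $|\delta_m|\le C\gamma$ for all $m\ge m_2=m_1+\lceil C\log n\rceil$.

\emph{5. The threshold settles.} For $m\ge m_2$, (\ref{eq:tlow}) and (\ref{eq:tup}) give $|t_{m+1}-T(t_m)|\le\phi(\gamma)$. By Assumption~\ref{ass:main}$(iv)$ and monotonicity, $T$ maps $[t_-,t_+]$ into itself, and its iterates $T^j$ converge to $t_*$ uniformly there. Given $h>0$, choose $j$ with $|T^j-t_*|\le h$. By uniform continuity, $|t_{m+j}-T^j(t_m)|\le h$ for all $m\ge m_2$ once $\gamma$ is small enough. Small $\gamma$ also forces $\log n\ge j$. Therefore
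\[
|\delta_m|+|t_m-t_*|\le\phi(\gamma)\qquad\text{for all }m\ge m_3=m_2+\lceil\log n\rceil .
\]
This proves the second bound in (\ref{eq:main}).

\emph{6. Linearisation.} Let $\Lambda_n(h)$ be the oscillation of $\widehat g-g$ over $|\delta|+|t-t_*|\le h$, so that $\Lambda_n\le2\nu_n$. For $m\ge m_3$, Lemma~\ref{lem:pop}$(a)$ gives
\[
|\widehat g(\delta_m,t_m)-\widehat g(0,t_*)-t_*\dot Q(t_*)\delta_m|\le\gamma\phi(\gamma)+\Lambda_n\{\phi(\gamma)\}.
\]
Also $G_{t_m}-G_*=G_{t_m}\{Q(t_*)-Q(t_m)\}G_*$ has norm at most $\phi(\gamma)$. Inserting both into (\ref{eq:step}) and using (\ref{eq:fine}), we get
\[
\delta_{m+1}=N_*\delta_m+G_*\widehat g(0,t_*)+\zeta_m,\qquad|\zeta_m|\le3t_*|G_*|\eps_1+\gamma\phi(\gamma)+\Gamma\Lambda_n\{\phi(\gamma)\}.
\]
Note that $|G_*|\ge1/\E|z||x|$, because $G_*Q(t_*)=I$.

If $\eps_1>n^{-1/4}$, then $\nu_n\le n^{-1/12}\eps_1$. The last two terms in the bound on $\zeta_m$ are then at most $\{2\phi(2\kappa^6)+2\Gamma n^{-1/12}\}\eps_1\le t_*|G_*|\eps_1$. If $\eps_1\le n^{-1/4}$, put $h_n=\phi(2n^{-1/4})\to0$. Those terms are then at most $h_n\eps_1+R_n'$, where $R_n'=h_n\nu_n+\Gamma\Lambda_n(h_n)$ is $\oP(n^{-1/2})$ by Lemma~\ref{lem:donsker}. In both cases
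\[
|\zeta_m|\le4t_*|G_*|\eps_1+R_n' .
\]
By (\ref{eq:oracle}), $b_{m+1}-\beta_n^*=N_*(b_m-\beta_n^*)+\zeta_m$. After a further $C\log n$ rounds, the initial term of this recursion is at most $1/n$. Summing the geometric series proves $(a)$, with $R_n=R_n'/(1-\rho_0)+1/n$.

\emph{7. Clean data.} If $\cO$ is empty, (\ref{eq:step}) and (\ref{eq:crude}) give $|\delta_0|\le C\nu_n$, and then $t_0\le2c\sigma$ for large $n$. By (\ref{eq:halve}), $t_m\le t_+$ for all $m$. By (\ref{eq:contract}), $|\delta_m|\le C\nu_n$ for all $m$. A deleted observation would therefore have $|x_i|\ge n^{1/3}/C$. But $\max_i|x_i|\le Cn^{1/4}$ on $\mathcal A_n$. This proves $(b)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:inf}}]
We have $\eps_j\le B^j\eps_0$. Each first stage regression satisfies Assumption~\ref{ass:normal} with all regressors exogenous. By Remark~\ref{rem:normal} and Theorem~\ref{thm:main}, $|\widehat\Pi-\Pi|\le C\eps_0+\OP(n^{-1/2})$, uniformly over contaminations with small $\eps_0$. So, with probability tending to one, $A=\widehat\Pi$ is admissible for fixed $\Gamma$ and $\rho_0$. Put $G=(\widehat\Pi'M\Pi)^{-1}\widehat\Pi'$. A second use of Theorem~\ref{thm:main} gives
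\[
\Big|\widehat\beta-\beta-\frac{G}{n\tau_c}\sum_{i=1}^nz_iu_i1_{(|u_i|\le c\sigma)}\Big|\le\frac{4c\sigma B|G|}{\tau_c}\,\eps_0+\oP(n^{-1/2}).
\]
This proves $(a)$. In $(b)$ and $(c)$, both $G$ and $\widehat W\widehat\Pi'$ converge in probability to $(\Pi'M\Pi)^{-1}\Pi'$, while $\widehat W\to(\Pi'M\Pi)^{-1}$ and $\widehat\sigma\to\sigma$. The summands have mean zero and variance $\sigma^2\tau_cM$, so the central limit theorem gives $(b)$. It also gives $(c)$, because the second term of the half-width is at least $4c\sigma B|G|\eps_0/\tau_c$ with probability tending to one.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Choose $\delta$ with $|\delta|=\sigma\epsilon/(2\lambda)$ and $|\Pi\delta|=\sigma\epsilon/2$. The second model has coefficient $\beta+\delta$ and structural error $u-r'\delta$, whose variance is at most $2\sigma^2$. Given $(x,z)$, the outcome is $\mathsf N(x'\beta,\sigma^2)$ in the first model and $\mathsf N(x'\beta+z'\Pi\delta,\sigma^2)$ in the second. Two normal laws with covariance $\sigma^2I$ whose means differ by $\mu$ are within $2|\mu|/(5\sigma)$ in total variation.

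If $\epsilon=n^{-1/2}$, the two samples can therefore be coupled to agree with probability at least $4/5$. If $\epsilon=\eps$, couple them observation by observation. The expected number of differing outcomes is at most $\eps n/5$. By Markov's inequality, with probability at least $4/5$ the adversary can turn the first sample into the second. In either case the observed samples agree with probability at least $4/5$. When they agree, the estimate is at least $|\delta|/2$ from one of the two coefficients.
\end{proof}

\subsection{Results for Algorithm~\ref{alg:old}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:fail}}]
$(a)$ Take $X_j=L\bar x_j$ and $Y_j=b^\circ X_j+hL\bar y_j/2$, where $(\bar y_j,\bar x_j)$ runs through the two pairs
\[
P_1=\{(-n^2,n^2),\ (n^2+1,1-n^2)\},\qquad P_2=\{(n,n),\ (-n-1/n,\,1/n-n)\}.
\]
Write $b=b^\circ+h\theta/2$, and divide residuals and thresholds by $hL/2$. Let $L\to\infty$ with the clean data fixed. The clean residuals tend to zero. On a set containing $P_1$, $P_2$ or both, the fit tends to $\theta=\sum\bar y_j/\sum\bar x_j$. The limits are as follows, where the clean observations are always included.
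\[
\begin{array}{c|c|c|c|c}
\text{outliers used}&\theta&\text{residuals of }P_1&\text{residuals of }P_2&\text{new threshold}\\\hline
P_1\cup P_2&(n-1)/(n+1)&\text{of order }n^2&\text{bounded}&\text{of order }n^{3/2}\\
P_2&-1&0,\ 2&2n,\ -2n&\text{of order }n^{1/2}\\
P_1&1&-2n^2,\ 2n^2&0,\ -2/n&\text{of order }n^{3/2}
\end{array}
\]
For large $n$ the retained outliers are thus $P_2,P_1,P_2,\dots$, and all clean observations are kept. The next estimate and threshold depend only on the retained set, so this pattern rests on finitely many strict inequalities. For a large enough non-random $L$, with probability at least $1-1/n$, these inequalities hold and the three values of $\theta$ lie in $[-2,2]$.

$(b)$ We set $Y_1=X_1'b^\circ$, so the residuals at $b^\circ$ do not depend on $X_1$. The first is zero and the others are i.i.d.\ $\mathsf N(0,s^2)$ for some $s>0$. The map $t\mapsto a\rms\{S(b^\circ,t),b^\circ\}$ is non-decreasing and takes finitely many values. Iterating it from $cs$ therefore reaches a fixed point $t$. The population version of the map sends every small interval centred at $cs$ into its interior, as in Remark~\ref{rem:normal}. Hence $t=cs+\oP(1)$, and $S=S(b^\circ,t)$ has $|S|/n=\Psi_c+\oP(1)$.

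Let $f_i=z_i'(\sum_Sz_jz_j')^{-1}\sum_Sz_je_j(b^\circ)$. The 2SLS equations on $S$ hold at $b^\circ$ exactly when $\sum_SX_if_i=0$. The vector $z_1$ is independent of the other observations, which determine $S$. So, almost surely when $|S|>d_z$, we have $f_1\ne0$, the matrix $J=\sum_{S\setminus\{1\}}z_ix_i'$ has rank $d_x$, and $z_1$ lies outside the column space of $J$. The last fact uses $d_z>d_x$. Put
\[
X_1=-f_1^{-1}\sum_{S\setminus\{1\}}x_if_i .
\]
The equations then hold. Moreover $J+z_1X_1'$ has rank $d_x$, so $b^\circ$ is their unique solution.

$(c)$ Replace the first $k$ observations by $(Y,X,Z')=(n^2b^\circ,n^2,(0,1))$. Let $e=y-xb^\circ\sim\mathsf N(0,s^2)$, and note that $z_2$ is independent of $(y,x,z_1)$. Consider the sets $S$ made up of all outliers and the clean observations with $|y_i-x_ib|\le t$, where $|b-b^\circ|\le1$ and $cs/2\le t\le\infty$. The orders below are uniform over these sets, by Lemma~\ref{lem:donsker}.

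Let $\tilde Z$ be the residual from regressing the second instrument on the first within $S$. The regression coefficient is $\OP(n^{-1/2})$. The sums of squares of $\tilde Z$ and of the first instrument are of exact order $n$, and
\[
\sum_S\tilde Z_iX_i=n^2k+\OP(n^{1/2}),\qquad U_S=\sum_S\tilde Z_ie_i(b^\circ)=\OP(n^{1/2}).
\]
The first instrument is zero on the outliers. It therefore adds only $\OP(n)$ to the numerator and denominator of $b_S-b^\circ$, where $b_S$ is 2SLS on $S$. Hence
\begin{equation}\label{eq:bS}
b_S-b^\circ=\{U_S+\oP(1)\}/(n^2k).
\end{equation}
The outliers thus have residuals $\OP(n^{1/2}/k)=\oP(1)$ at $b_S$. In particular $t_0=cs+\oP(1)$. When $|b-b^\circ|\le1/n$, the next threshold is $a\{\E(e^2\mid|e|\le t)\}^{1/2}+\oP(1)$, uniformly. The limit map sends small intervals centred at $cs$ into their interiors. By induction, $\sup_m|t_m-cs|=\oP(1)$, $\sup_m|b_m-b^\circ|=\oP(n^{-2})$, and with probability tending to one the outliers are always retained.

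For fixed $m\ge1$, let $S=S(b_{m-1},t_{m-1})$, and let $U$ be the full-sample value of $U_S$. We have $\widehat M_m=\{n^2k/(n\Psi_c)\}^2\{1+\oP(1)\}$. So (\ref{eq:bS}) gives
\[
H_m=\frac{(U_S-U)^2}{n\Psi_c^2V_ms^2}+\oP(1).
\]
Let $g_1$ and $g_0$ be the population regression coefficients of $e$ on $z_1$, with and without the restriction $|e|\le cs$. By Lemma~\ref{lem:donsker},
\[
n^{-1/2}(U_S-U)=n^{-1/2}\sum_{i>k}z_{i2}\{(e_i-g_1z_{i1})1_{(|e_i|\le cs)}-(e_i-g_0z_{i1})\}+\oP(1).
\]
This has a centred normal limit, which proves the claim.
\end{proof}

Theorem~\ref{thm:fixed} needs one more inequality. It leads to a sign argument of a kind that V\'{\i}\v{s}ek (2009) used for weighted IV equations.

\begin{lemma}\label{lem:sign}
Let $\xi$ be as in Assumption~\ref{ass:ell}. Then $\mu\,\E\psi_t(\mu+s\xi)\ge0$ for all $\mu\in\mathbb R$, $s\ge0$ and $t>0$. Given $l,L>0$, there is $k_0>0$ such that $\mu\,\E\psi_t(\mu+s\xi)\ge k_0\mu^2$ whenever $t\ge ls$ and $|\mu|\le t+Ls$.
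\end{lemma}

\begin{proof}
The case $s=0$ is immediate. By scaling and symmetry, take $s=1$ and $\mu\ge0$. By Khinchin's representation, $\xi$ is a mixture of uniform laws on $[-\omega,\omega]$. Since its density is strictly decreasing, the mixing law charges every open interval in $(0,\infty)$. Given $\omega$, the expectation of $\psi_t(\mu+\xi)$ is
\[
h_\omega=\{\min(t,\mu+\omega)^2-\min(t,|\mu-\omega|)^2\}/(4\omega)\ge0 .
\]
If $\mu\le t-l/2$, then $h_\omega=\mu$ for $0<\omega\le l/2$. Otherwise take $\omega\in[\mu-t+l,\ \mu-t+3l/2]$. Then $\mu+\omega\ge t$ and $|\mu-\omega|\le t-l/2$, so that
\[
h_\omega\ge\frac{tl}{8(L+2l)}\ge\frac{\mu l^2}{8(L+2l)(L+l)} .
\]
Finally, intervals of length $l/2$ in $[0,L+2l]$ have mixing probability bounded away from zero.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:fixed}}]
Take $D_n$ from Lemma~\ref{lem:dim}. Put $\delta=b-\beta$ and $s=s(\delta)$. For a fresh clean observation put $\mu=-z'\Pi\delta$. Then $e=y-x'b$ is distributed, given $z$, as $\mu+s\xi$. Probabilities below refer to this observation, with $(b,t)$ held fixed.

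\emph{1. The threshold is not too small.} If $\eps_1+D_n\le p/8$, then $\Prob(|e|\le t)\ge1-5p/8\ge3/8$. By symmetry and unimodality, $\Prob(s|\xi|\le t)\ge\Prob(|e|\le t)$. So $t\ge ls$, where $\Prob(|\xi|\le l)=1/4$.

\emph{2. The population moment reveals the error.} Choose $L$ with $\Prob(|\xi|>L)\le p/8$. Then $\Prob(|\mu|\le t+Ls)\ge1-3p/4$. With Assumption~\ref{ass:ell}$(ii)$ this gives $\Prob(\alpha_0|\Pi\delta|\le|\mu|\le t+Ls)\ge p/4$. By Lemma~\ref{lem:sign},
\[
|\Pi\delta|\,|\E z\psi_t(e)|\ge\E\mu\psi_t(e)\ge k_0\alpha_0^2p\,|\Pi\delta|^2/4 .
\]
The observed moment $n^{-1}\sum_SZ_ie_i(b)$ equals $n^{-1}\sum_iZ_i\psi_t\{e_i(b)\}$. It differs from $\E z\psi_t(e)$ by at most $t(2\eps_1+D_n)$. Hence
\begin{equation}\label{eq:almost}
|\Pi\delta|\le Ct(\eps_1+D_n)+C\Big|\frac1n\sum_SZ_ie_i(b)\Big| .
\end{equation}

\emph{3. The threshold is not too large.} On $S$, the numbers $e_i(b)^2/t^2$ lie in $[0,1]$ and have mean $a^{-2}$. At least a fraction $1/(2a^2)$ of them exceed $1/(2a^2)$. Since $|S|\ge n/2$, we get $\Prob\{e^2>t^2/(2a^2)\}\ge1/(8a^2)$ when $\eps_1+D_n\le1/(8a^2)$. Chebyshev's inequality for $\mu$ and tightness of $\xi$ then give $t\le C(|\Pi\delta|+s)$.

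Insert this in (\ref{eq:almost}). For small $\eps_1+D_n$ the term in $|\Pi\delta|$ can be moved to the left, which proves (\ref{eq:fixed}). If $d_z=d_x$, then 2SLS on $S$ solves $\sum_SZ_ie_i(b)=0$, which proves the last claim.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{a1} Acemoglu, D., Naidu, S., Restrepo, P. and Robinson, J. A. (2019). Democracy does cause growth. \emph{Journal of Political Economy} 127.
\bibitem{a2} Anscombe, F. J. (1960). Rejection of outliers. \emph{Technometrics} 2.
\bibitem{a3} Armstrong, T. B. and Koles\'ar, M. (2021). Sensitivity analysis using approximate moment condition models. \emph{Quantitative Economics} 12.
\bibitem{b1} Bhatia, K., Jain, P. and Kar, P. (2015). Robust regression via hard thresholding. arXiv:1506.02428.
\bibitem{c1} Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Annals of Statistics} 46.
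\bibitem{c2} Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. \emph{Annals of Statistics} 42.
\bibitem{c3} \v{C}\'{\i}\v{z}ek, P. (2016). Generalized method of trimmed moments. \emph{Journal of Statistical Planning and Inference} 171.
\bibitem{c4} Cohen Freue, G. V., Ortiz-Molina, H. and Zamar, R. H. (2013). A natural robustification of the ordinary instrumental variables estimator. \emph{Biometrics} 69.
\bibitem{f1} Forneron, J.-J. (2023). Occasionally misspecified. arXiv:2312.05342.
\bibitem{j1} Jiao, X. (2026). A simple robust procedure in instrumental variables regression. arXiv:2607.26960.
\bibitem{j2} Johansen, S. and Nielsen, B. (2013). Outlier detection in regression using an iterated one-step approximation to the Huber-skip estimator. \emph{Econometrics} 1.
\bibitem{k1} Kaji, T. (2018). Switching to the new norm: from heuristics to formal tests using integrable empirical processes. Working paper.
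\bibitem{k2} Klooster, J. and Zhelonkin, M. (2024). Resistant inference in instrumental variable models. arXiv:2403.16844.
\bibitem{k3} Krasker, W. S. and Welsch, R. E. (1985). Resistant estimation for simultaneous-equations models using weighted instrumental variables. \emph{Econometrica} 53.
\bibitem{p1} Price, E., Silwal, S. and Zhou, S. (2022). Hardness and algorithms for robust and sparse optimization. arXiv:2206.14354.
\bibitem{r1} Rohatgi, D. and Syrgkanis, V. (2022). Robust generalized method of moments: a finite sample viewpoint. arXiv:2110.03070.
\bibitem{r2} Ronchetti, E. and Trojani, F. (2001). Robust inference with GMM estimators. \emph{Journal of Econometrics} 101.
\bibitem{v1} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem{v2} V\'{\i}\v{s}ek, J. \'A. (2009). Consistency of the instrumental weighted variables. \emph{Annals of the Institute of Statistical Mathematics} 61.
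\bibitem{y1} Young, A. (2022). Consistency without inference: instrumental variables in practical application. \emph{European Economic Review} 147.
\end{thebibliography}

\end{document}
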